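# Learning Latent-Variable Models of Unknown Structure from Conditional Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent-variable model, a small set of variables that separates two groups of observations forces their joint probability matrix to have low rank. Existing algorithms use this fact to learn arbitrary hidden Markov models from conditional queries, but they must be told the order of the variables. Algorithms that discover latent structure from data generally need nondegeneracy assumptions on the parameters.

We remove both requirements. For every fixed $k$, we learn any distribution on $\Sigma^n$ that has rank at most $k$ across the edges of an *unknown* tree, to $\ell_1$ error $\varepsilon$, in time $n^{O(\log n/\log\log n)}(|\Sigma|/\varepsilon)^{O(1)}$. The class includes hidden Markov models with permuted observations, latent tree models, and graphical models with hidden variables whose treewidth and alphabets are bounded. The learner needs only next-symbol samples in one arbitrary order, in which the rank may be exponential. The main tool is an uncrossing theorem for approximately low-rank cuts, which allows an exponentially large family of cuts to be replaced by polynomially many representatives.

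## 1 Introduction

The *rank* of a distribution across a bipartition of its variables is the rank of the matrix of joint probabilities of the two sides. A hidden Markov model (HMM) with $k$ states has rank at most $k$ between every past and its future. Latent trees and models of bounded treewidth have the same property along a tree of cuts.

Low rank is unlikely to make learning from independent samples tractable, because HMMs with a constant number of states encode noisy parities (Mossel and Roch, 2005). Conditional queries remove this obstacle. Building on Kakade et al. (2023), Liu and Moitra (2025) learn every low-rank sequence distribution from continuations of chosen prefixes.

These algorithms require low rank *in the order of the queries*. Suppose, however, that the second half of a uniformly random string copies the first half. This is a two-state HMM after a permutation, yet its rank at the midpoint is $2^{n/2}$. When the latent structure is unknown, the learner must find the low-rank cuts itself.

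We ask whether this can be done with no assumption on the parameters. We know of no earlier subexponential-time algorithm, even for permuted HMMs with a general fixed number of states. Our contributions are: **1)** an uncrossing theorem for approximately low-rank cuts; **2)** a construction of a compact sampler from a balanced family of such cuts; and **3)** an algorithm that finds such a family in time $n^{O(\log n/\log\log n)}$.

### 1.1 Overview of results and technical challenges

#### Small witnesses for low-rank cuts

A distribution can have exponentially many low-rank cuts. For example, the uniform distribution on strings of even parity has rank two across every nontrivial cut. Graph decomposition algorithms handle this multiplicity through submodularity, but the logarithm of the rank is not submodular.

We show instead that a low-rank cut has a *witness* consisting of constantly many variables. Any comparable cut that places the witness variables on the same sides can be merged into it, at the cost of a polynomial factor in the approximation error. The difficulty is that one witness must serve all competing cuts simultaneously.

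#### From cuts to a sampler

Determinants of small matrices of recombined samples measure the distance of a cut from low rank. The same determinants define a random interpolation formula. Applying it recursively gives a circuit of polynomial size for the distribution.

#### Learning without the structure

The algorithm alternates between forming unions of sets and merging sets that share a potential witness. It never has to verify a witness. Each merging phase loses a polynomial factor in accuracy, and there are $O(\log n/\log\log n)$ phases.

### 1.2 Related Work

**Learning with conditional queries.** Kakade et al. (2023) learn HMMs from exact conditional probabilities, and from conditional samples under a fidelity condition. Liu and Moitra (2025) remove that condition. Their running time is polynomial in the rank as well as in $n$, so their result is stronger when the order is known. We use their device of replacing a conditional sampler by a nearby distribution with exactly computable probabilities.

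**Learning the structure from samples.** Two-state latent trees can be learned without nondegeneracy assumptions (Cryan, Goldberg and Goldberg, 2001). For more states, the algorithms of Mossel and Roch (2005) and Anandkumar et al. (2011) need nonsingularity conditions. Narasimhan and Bilmes (2004) learn fully observed models of bounded treewidth using submodularity. Their method conditions on separators, which in our setting may be hidden.

**Tensors and decompositions.** Finding an order that minimizes the ranks of a given tensor is NP-hard in general (Bhargava et al., 2024). Our learner is improper and does not recover such an order. In the quantum setting, Cohen (2026) studies the copy complexity of learning the topology of a tree tensor network.

**Tools.** Proposition 2 uses the separator factorization by which Altabaa and Yang (2024) bound the rank of past–future matrices in directed graphical models. Indexing cuts by small sets follows Oum and Seymour (2007), who treat submodular functions. Lemmas 4 and 5 are $\ell_1$ forms of cross approximation and volume sampling (Goreinov, Tyrtyshnikov and Zamarashkin, 1997; Deshpande et al., 2006). The exact case of Lemma 6 is due to Cadney et al. (2014). We also use barycentric spanners (Awerbuch and Kleinberg, 2008).

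### 1.3 Notation

Let $n\ge3$ and $q=|\Sigma|$. We fix $k$ and set $K=k^2$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$ and on integer parameters $r,s,m$, which are always bounded in terms of $k$.

For a vector, matrix or tensor, $\|\cdot\|$ is the entrywise $\ell_1$ norm. For a linear map, it is the $\ell_1\to\ell_1$ operator norm. Given a tensor $F$ and a set $A$ of its variables, $F^A$ is the matrix with rows indexed by assignments to $A$ and columns by assignments to the other variables.

## 2 Distributions of Bounded Width and the Query Model

### 2.1 Width

**Definition 1 (Width).** A distribution $P$ on $\Sigma^n$ has *width at most $k$* if there is a tree of maximum degree three with leaf set $[n]$ such that $\operatorname{rank}P^A\le k$ whenever $A$ is the set of leaves on one side of an edge.

**Proposition 2 (Separators bound the width).** Suppose a distribution factorizes over the cliques of a graph of treewidth $w$, and each variable takes at most $s$ values. Then each of its marginals has width at most $s^{w+1}$. An HMM, or a latent tree model with observed leaves, has width at most $k$ if each hidden variable takes at most $k$ values.

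*Proof.* See Appendix A. ∎

Bayesian networks are covered through their moral graphs. Width is unchanged by permuting the variables.

### 2.2 Queries and the main result

A *conditional query* specifies a prefix $w$ with $P(w)>0$ and returns a sample of the next symbol. *Density access* to a distribution $\tilde P$ provides independent samples from $\tilde P$ and the value $\tilde P(x)$ at any chosen $x$.

**Theorem 3 (Learning with unknown structure).** For every $k$ there is a constant $c$ with the following property. Let $P$ have width at most $k$, let $0<\varepsilon<1$, and set
$$\delta_0=\varepsilon\, n^{-c\log n/\log\log n}.$$
Suppose the learner has either

- (a) density access to some $\tilde P$ with $\|\tilde P-P\|\le\delta_0$, or
- (b) conditional queries to $P$.

Then in $(q/\delta_0)^{O(1)}$ queries and arithmetic operations it outputs a distribution $\hat P$ such that $\|\hat P-P\|\le\varepsilon$ with probability at least $0.9$. The output can be evaluated and sampled in $(nq)^{O(1)}$ operations, without further queries.

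*Proof.* See Appendix D. ∎

From now on, $P$ has width at most $k$.

## 3 The Structure of Low-Rank Cuts

### 3.1 Approximate rank and volume

For a matrix $F$, define its distance from rank $r$ and its $r$-th volume by
$$e_r(F)=\min_{\operatorname{rank}G\le r}\|F-G\|,\qquad D_r(F)=\sum_{|\alpha|=|\beta|=r}|\det F_{\alpha\beta}|,$$
with $D_0=1$. We write $e_r(A)=e_r(P^A)$ and $D_r(A)=D_r(P^A)$. A *reduction* of $F$ is a matrix $LFR^\top$, where $L$ and $R$ are linear maps of norm at most one.

**Lemma 4 (Volumes).** We have $D_r(F)\asymp\prod_{i<r}e_i(F)$. Reductions increase neither $e_i$ nor $D_r$. Consequently, if $F'$ is a reduction of $F$, then
$$D_r(F')\ge\gamma D_r(F)>0\quad\Longrightarrow\quad e_{r-1}(F')\gtrsim\gamma\, e_{r-1}(F).\tag{1}$$

**Lemma 5 (Random interpolation).** Let $r\ge1$ and $D_r(F)>0$. Draw $(\alpha,\beta)$ with probability $|\det F_{\alpha\beta}|/D_r(F)$, and define $\mathcal I(G,H)=G_{\cdot\beta}F_{\alpha\beta}^{-1}H_{\alpha\cdot}$. For fixed matrices $G,H$,
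$$\begin{aligned}
\mathbb E\|\mathcal I(F,F)-F\|&\lesssim e_r(F), & \mathbb E\|\mathcal I(G,F)\|&\le r\|G\|,\\
\mathbb E\|\mathcal I(G,H)\|&\lesssim \|G\|\|H\|/e_{r-1}(F), & \mathbb E\|\mathcal I(F,H)\|&\le r\|H\|.
\end{aligned}$$

**Lemma 6 (Boolean combinations).** If $e_s(A),e_s(B)\le\theta$, then $e_{s^2}(A\cup B)$ and $e_{s^2}(A\cap B)$ are at most $(2s+1)\theta$.

**Lemma 7 (A shallow hierarchy).** For every integer $h\ge\log_2n$, there are partitions $\mathcal P_0,\dots,\mathcal P_h$ of $[n]$ such that:

- $\mathcal P_0$ consists of singletons and $\mathcal P_h=\{[n]\}$;
- each block of $\mathcal P_{i+1}$ is a union of at most five blocks of $\mathcal P_i$;
- every block $S$ has $\operatorname{rank}P^S\le K$.

These four lemmas are proved in Appendix B.1. We fix one such hierarchy for the analysis. The learner does not know it.

### 3.2 Uncrossing

Lemma 6 squares the rank, so it can be applied only a bounded number of times. The next two results keep the rank fixed.

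**Theorem 8 (Unions are controlled by small subfamilies).** There is $N=n^{O(1)}$ with the following property. Let $U$ be the union of a nonempty family of sets. If every union of between one and $K+1$ members has $e_K\le\theta$, then $e_K(U)\le N\theta$.

*Proof.* See Appendix B.3. ∎

We say that $B$ *separates* $(X,Y)$ if $X\subseteq B$ and $Y\cap B=\emptyset$.

**Theorem 9 (Witnesses).** For every constant $b\ge1$ there is $N=n^{O(1)}$, with exponent depending only on $k$ and $b$, such that the following holds. Let $1\le r\le K$ and $\theta>0$, and suppose that
$$e_K(A)\le\theta,\qquad e_{r-1}(A)\ge N\theta .$$
Then $A$ separates a pair $(X,Y)$ with $|X|+|Y|\le2K$ for which
$$e_K(J\cup B)\le N\max\{e_K(J),e_r(B)\}$$
holds whenever

- $B$ separates $(X,Y)$, $e_r(B)\le\theta$ and $D_r(B)\le bD_r(A)$; and
- $J\supseteq X$ and $e_K(J)\le\theta$.

*Proof.* See Appendix B.4. ∎

The gap required here places no restriction on $P$. The algorithm obtains it by choosing among $K$ thresholds.

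## 4 Constructing a Sampler from Low-Rank Cuts

In this section and the next, we assume density access as in Theorem 3(a). The distance of any cut from low rank can then be estimated up to a constant factor.

**Lemma 10 (Estimating approximate rank).** With probability at least $0.99$, one sample of size $(n/\delta_0)^{O(1)}$ yields estimates satisfying
$$\max\{e_r(A),\delta_0\}\le\hat e_r(A)\le C_0\max\{e_r(A),\delta_0\}\tag{2}$$
for all $A\subseteq[n]$ and $0\le r\le K$, where $C_0=O(1)$. Each estimate is computable in time $(n/\delta_0)^{O(1)}$.

**Definition 11 (Splitting family).** A family $\mathcal S$ is *$\delta$-splitting* if every member has $e_K\le\delta$, and every $Q\subseteq[n]$ with $|Q|\ge2$ has some $A\in\mathcal S$ with
$$|Q|/10\le|A\cap Q|\le|Q|/2 .$$

**Theorem 12 (Sampler).** Suppose (2) holds and a $\delta$-splitting family $\mathcal S$ is given, with $\delta\ge\delta_0$. In expected time $(nq|\mathcal S|/\delta_0)^{O(1)}$, one can construct a distribution $\hat P$ with $\mathbb E\|\hat P-P\|\le n^{O(1)}\delta$. It can be evaluated and sampled in $(nq)^{O(1)}$ operations.

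Both results are proved in Appendix C.

## 5 Finding the Cuts

Take $N=n^{O(1)}$ at least as large as $C_0$ and the factors in Theorems 8 and 9. The constant $b$ is specified in Appendix D. Let
$$g=\max\{1,\lfloor\tfrac12\log_5\log n\rfloor\},$$
and let $h$ be the least multiple of $g$ with $h\ge\log_2n$. Define
$$\Lambda=N^{K+4},\qquad\delta_j=\Lambda^{Kj}\delta_0,\qquad\theta_{j,r}=N\Lambda^{K-r}\delta_j .$$
Since $h/g=O(\log n/\log\log n)$, a large enough $c$ ensures that $N\delta_{h/g}<1$.

**Algorithm 1: Growing and merging cuts.** Let $\mathcal F_0$ be the family of singletons, and store its members. For $j=0,\dots,h/g-1$, do the following.

1. **Grow.** Start with $\mathcal C=\mathcal F_j$. Repeat $g$ times: replace $\mathcal C$ by all unions $B$ of one to five of its members that satisfy $\hat e_K(B)\le N\delta_j$, and store these sets.
2. **Label.** For $B\in\mathcal C$, let $r(B)$ be the least $r$ with $\hat e_r(B)\le\theta_{j,r}$, and let $\ell(B)=\lceil\log_2\prod_{i<r(B)}\hat e_i(B)\rceil$.
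3. **Merge.** For each label $(r,\ell)$ and each $(X,Y)$ with $|X|+|Y|\le2K$, list the members $B_1,B_2,\dots$ of $\mathcal C$ that have this label and separate $(X,Y)$. Accept this class if it is nonempty and every prefix union $B_1\cup\dots\cup B_t$ has $\hat e_K\le N\delta_{j+1}$. For each accepted class, store its prefix unions and put its full union in $\mathcal F_{j+1}$.

Return the family $\mathcal S$ of stored sets.

**Theorem 13 (Search).** If (2) holds, Algorithm 1 runs in time $\delta_0^{-O(1)}$ and returns an $N\delta_{h/g}$-splitting family.

*Proof.* See Appendix D. ∎

The algorithm need not find the blocks of Lemma 7 themselves. It finds supersets of them, and Theorems 8 and 9 show that the extra variables do not obstruct later phases.

## 6 Conclusion

Latent-variable models of bounded width can be learned from conditional queries in quasi-polynomial time, with no knowledge of their structure and no nondegeneracy assumption. Two limitations remain. The running time is not polynomial, because the error tolerance grows in each merging phase. Also, $k$ is fixed, and one compactness argument leaves the dependence of the exponent on $k$ inexplicit.

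## References

- A. Altabaa and Z. Yang (2024). On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993.
- A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song and T. Zhang (2011). Spectral methods for learning multivariate latent tree structure. *NeurIPS*.
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- V. Bhargava, P. Dutta, S. Ghosh and A. Tengse (2024). The complexity of order-finding for ROABPs. arXiv preprint.
- J. Cadney, M. Huber, N. Linden and A. Winter (2014). Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.*
- O. I. Cohen (2026). Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.
- M. Cryan, L. Goldberg and P. Goldberg (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*
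- A. Deshpande, L. Rademacher, S. Vempala and G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.*
- S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang (2023). Learning hidden Markov models using conditional samples. *COLT*.
- A. Liu and A. Moitra (2025). Model stealing for any low-rank language model. *STOC*.
- E. Mossel and S. Roch (2005). Learning nonsingular phylogenies and hidden Markov models. *STOC*.
- M. Narasimhan and J. Bilmes (2004). PAC-learning bounded tree-width graphical models. *UAI*.
- S. Oum and P. Seymour (2007). Testing branch-width. *J. Combin. Theory Ser. B*.

## Appendix A: Proof of Proposition 2

Take a tree decomposition with bags of size at most $w+1$. For each observed variable $i$, attach a new leaf bag $\{i\}$ to a bag containing $i$. Duplicate bags until all degrees are at most three.

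Assign each clique factor to a bag containing its clique. Assign to leaf $i$ the indicator that variable $i$ equals $x_i$. Then $P(x)$ is the sum, over all variables, of the product of these factors.

The factors on opposite sides of an edge share at most $w+1$ variables. Summing over these variables last writes $P^A$ as a sum of at most $s^{w+1}$ matrices of rank at most one. Finally, delete the branches that contain no observed leaf.

For an HMM or a latent tree, use the model's own tree, replacing each hidden vertex of high degree by a tree of copies. A single hidden variable then separates the two sides of each edge. ∎

## Appendix B: Proofs of Section 3

### B.1 Basic properties

**Proof of Lemma 4.** If $F_{\alpha\beta}$ is invertible, the Schur complement formula gives
$$\big|(F-F_{\cdot\beta}F_{\alpha\beta}^{-1}F_{\alpha\cdot})_{xy}\big|=\frac{|\det F_{\alpha+x,\beta+y}|}{|\det F_{\alpha\beta}|},\tag{3}$$
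where a determinant with a repeated index is zero. Hence
$$e_r(F)\,|\det F_{\alpha\beta}|\le\sum_{x,y}|\det F_{\alpha+x,\beta+y}|.$$
Summing over $\alpha,\beta$ gives $e_rD_r\le(r+1)^2D_{r+1}$. The lower bound on $D_r$ follows by induction.

For the upper bound, write $F=G+E$ with $\operatorname{rank}G\le r-1$ and $\|E\|=e_{r-1}(F)$. Expanding the minors of a sum gives
$$D_r(F)\le\sum_{j<r}D_j(G)D_{r-j}(E).$$
Now use $D_{r-j}(E)\le\|E\|^{r-j}$, induction on $r$, and $e_i(G)\le2e_i(F)$ for $i<r$.

Reductions increase neither rank nor norm, so they do not increase $e_i$. For $D_r$, use Cauchy–Binet together with $\sum_\alpha|\det L_{\alpha\alpha'}|\le1$. Finally, (1) follows by comparing the two products $\prod_{i<r}e_i$ factor by factor. ∎

**Proof of Lemma 5.** By (3),
$$\mathbb E\|\mathcal I(F,F)-F\|\le(r+1)^2D_{r+1}/D_r\lesssim e_r(F).$$
By Cramer's rule,
$$\mathbb E\|\mathcal I(G,F)\|\le\frac1{D_r}\sum_{\alpha,\beta}\sum_{b\in\beta}\|G_{\cdot b}\|\sum_y|\det F_{\alpha,\beta-b+y}|\le r\|G\|.$$
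The last step sums separately over $b$ and over $\beta-b$. The bound for $\mathcal I(F,H)$ is symmetric. The cofactor formula gives
$$\mathbb E\|\mathcal I(G,H)\|\le\frac1{D_r}\sum_{\alpha,\beta}\sum_{a\in\alpha,\,b\in\beta}\|G_{\cdot b}\|\|H_{a\cdot}\|\,|\det F_{\alpha-a,\beta-b}|\le\|G\|\|H\|\frac{D_{r-1}}{D_r}.$$
Lemma 4 completes the proof. ∎

**Proof of Lemma 6.** Let $F$ and $G$ be within $\theta$ of $P$, with ranks at most $s$ across $A$ and $B$ respectively. The case $F=0$ is trivial. Otherwise, apply Lemma 5 to $F^A$, with $r$ equal to its rank.

Then $\mathcal I(F,F)=F$, so some outcome satisfies $\|\mathcal I(F,G)-F\|\le2s\theta$. Moreover,
$$\mathcal I(F,G)(x)=\sum_{a\in\alpha}c_a(x_A)\,G(a,x_{A^c})$$
for some functions $c_a$. Each summand has rank at most $s$ across $A\cup B$. This proves the bound for unions, and taking complements gives the bound for intersections. ∎

**Proof of Lemma 7.** Call a connected part of the tree a *fragment* if at most two edges leave it. By Lemma 6 with $\theta=0$, the set of variables in a fragment has rank at most $k^2$.

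If a fragment has at least two variables, delete a non-leaf centroid. This leaves at most three components, each with at most half of the variables.

At most one of these components has three outgoing edges. In that component, also delete the vertex where the paths between those three edges meet. We obtain at most five fragments.

Start from the whole tree and repeat this operation $h$ times, retaining singletons and discarding fragments that have no variables. ∎

### B.2 Contracting a bounded number of parts

A *test* on a set $S$ is a function $\varphi:\Sigma^S\to[-1,1]$. It acts on a tensor by contraction:
$$\varphi F=\sum_{x_S}\varphi(x_S)F(x_S,\cdot).$$
This map has norm at most one. A test is *split* by some sets if it is a product of tests on the cells into which those sets divide $S$. If $\varphi$ is split by $A$, then $\varphi F$, with its remaining variables divided by $A$, is a reduction of $F^A$.

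We use the following consequence of Auerbach's lemma and the Hahn–Banach theorem. Let $V$ be a subspace of an $\ell_1$ space with $\dim V\le s$. Then there is a projection $EG$ onto $V$, where $E:\mathbb R^s\to V$ has norm at most one and the $s$ rows of $G$ are tests. In particular, the projection has norm at most $s$.

**Lemma 14.** There is $C=C(m,r,s)$ with the following property. Partition the variables of a tensor $F$ into parts $S_1,\dots,S_m$ with $e_s(F^{S_i})\le\theta$, where $\theta>0$. Let $A$ be a union of parts with $e_{r-1}(F^A)\ge C\theta$.

Then one can keep at most $r-1$ parts on each side of $A$, and contract every other part with a test, so that the resulting matrix has $r$-th volume at least $D_r(F^A)/C$.

*Proof.* **Step 1: bounded dimensions.** Let $E_iG_i$ project onto the column space of a best rank-$s$ approximation of $F^{S_i}$. Put
$$H=\Big(\bigotimes_iG_i\Big)F\in(\mathbb R^s)^{\otimes m},\qquad F'=\Big(\bigotimes_iE_i\Big)H .$$
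Each projection moves $F$ by at most $(s+1)\theta$, so telescoping gives $\|F-F'\|\lesssim\theta$. For large $C$ and all $j<r$, we therefore have $e_j(H)\ge e_j(F')\ge e_j(F)/2$ across $A$.

A test $u$ on the $i$-th factor of $H$ gives a test $uG_i/s$ on $S_i$. Also, $\|G_i/s\|\le1$. By Lemma 4, it suffices to prove the conclusion for $H$.

**Step 2: an injective contraction.** Let $V\subseteq(\mathbb R^s)^{\otimes m'}$ have dimension $r$, where $m'\le m$. We claim that some contraction of all but at most $r-1$ factors is injective on $V$.

For a tuple $u=(u_i)$ of linear functionals, let $T(u)\in V^*$ be the restriction of $\bigotimes_iu_i$ to $V$. For a set $X$ of factors, define
$$W_X(u)=\operatorname{span}\{T(u'):u'_i=u_i\text{ for all }i\notin X\},\qquad d(X)=\max_u\dim W_X(u).$$
Then $d(\emptyset)=1$.

Suppose that $d(X+i)=d(X)$ for every $i\notin X$. Let $O$ be the nonempty Zariski-open set on which $\dim W_X=d(X)$. On $O$ we have $W_X(u)=W_{X+i}(u)$, and the latter does not depend on $u_i$. Thus $W_X$ agrees at any two points of $O$ that differ in one factor.

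Fix $u\in O$. For generic $u'$, every hybrid of $u$ and $u'$ lies in $O$, so $T(u')\in W_X(u)$. These functionals span $V^*$, and hence $d(X)=r$.

Adding factors greedily therefore reaches $d(X)=r$ with $|X|\le r-1$. This proves the claim.

**Step 3: a uniform constant.** Rescale the functionals to be tests. The maximum, over the allowed contractions $\varphi$, of $\min_{\xi\in V,\|\xi\|=1}\|\varphi\xi\|$ is a positive continuous function of $V$. By compactness of the Grassmannian, it is bounded below by a positive constant.

Choose the $r$ columns of $H^A$ that contribute most to its volume, and let $V$ be their span. All dimensions are bounded, so contracting the row side as above retains a constant fraction of $D_r(H^A)$. Repeat the argument on the column side. ∎

### B.3 Proof of Theorem 8

We first show that, for disjoint subsets $Z_1,\dots,Z_{K+1}$ of any set $U$,
$$e_K(U)\lesssim\max_ie_K(U\setminus Z_i).\tag{4}$$
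We may assume that the $Z_i$ are nonempty. Let $\eta>0$ be any upper bound on the maximum.

Partition $[n]$ into the sets $Z_i$, the rest of $U$, and $U^c$. Each part is a Boolean combination of the sets $U\setminus Z_i$. By Lemma 6, it has $e_s\lesssim\eta$ for some constant $s$.

Either $e_K(U)\lesssim\eta$, or Lemma 14 applies with $r=K+1$. In the second case at most $K$ parts inside $U$ are kept, so some $Z_i$ is contracted.

Contract only this $Z_i$. The resulting matrix has $(K+1)$-th volume $\gtrsim D_{K+1}(U)$, and it is a reduction of both $P^U$ and $P^{U\setminus Z_i}$. Now (1) gives $e_K(U)\lesssim\eta$, which proves (4).

Let $f(t)$ be the largest $e_K$ of a union of between one and $t$ members of the family. Divide $t>K+1$ members into $K+1$ nearly equal groups. Let $Z_i$ consist of the variables covered by group $i$ and by no other group. By (4),
$$f(t)\le C f\big(t-\lfloor t/(K+1)\rfloor\big).$$
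Every union is already a union of at most $n$ members. After $O(\log n)$ iterations, we obtain $e_K(U)\le n^{O(1)}f(K+1)$. ∎

### B.4 Proof of Theorem 9

Let $\mathcal A=\{B:e_K(B)\le\theta\}$. All exponents below are independent of $N$, which is chosen last.

**Step 1: a bounded number of cuts represent all cuts on a block.** Fix a block $S$ of the hierarchy, and let $V_S$ be the column space of $P^S$. A test on $S$ acts on $P$ only through its restriction to $V_S$, and $\dim V_S\le K$.

Let $\mathcal H$ be the space of homogeneous polynomials of degree $r$ on $V_S^*$. Its dimension $d$ is at most $K^r$. For $\pi=(B,J)\in\mathcal A^2$, define the seminorm
$$\|p\|_\pi=\max\{|p(\varphi)|:\varphi\text{ is a test on }S\text{ split by }A,B,J\}.$$
We claim that there are pairs $\pi_1,\dots,\pi_d\in\mathcal A^2$ such that every test $\varphi$ split by $A$ and by all their members satisfies
$$|p(\varphi)|\le d\,\|p\|_\pi\qquad\text{for all }p\in\mathcal H,\ \pi\in\mathcal A^2.\tag{5}$$

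Fix a norm $|\cdot|_0$ on $\mathcal H$ and a number $\eta>0$. The set
$$\{p:\min_\pi\|p\|_\pi+\eta|p|_0\le1\}$$
is compact and spans $\mathcal H$. Choose $p_1,\dots,p_d$ in it with maximal absolute determinant. By Cramer's rule, each of its elements is a combination of the $p_i$ with coefficients in $[-1,1]$.

Choose $\pi_i$ with $\|p_i\|_{\pi_i}\le1$. A test split by $A$ and all these pairs has $|p_i(\varphi)|\le1$ for every $i$. Therefore
$$|p(\varphi)|\le d\,(\|p\|_\pi+\eta|p|_0)$$
for all $p$ and $\pi$. Since $\mathcal A$ is finite, one tuple $(\pi_i)$ works along a sequence $\eta\to0$. This proves (5). We call these at most $2d$ sets the *reference cuts* of $S$.

**Step 2: descending to single variables.** We maintain a contraction $F$ of $P$ by a test split by $A$. Its remaining variables form at most $2r$ blocks of one level of the hierarchy. Initially $F=P$, with the single block $[n]$.

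Replace the current blocks by their children, of which there are at most $10r$. Divide each child by $A$ and by its own reference cuts. This gives a bounded number of parts.

By Lemma 6, each part has $e_s\lesssim\theta$ in $P$, for some constant $s$. The same bound holds in $F$, because all earlier contractions lie outside that part.

Apply Lemma 14. Retain the children that contain a kept part, and contract the other children with the tests that the lemma supplies. Leaving extra parts uncontracted cannot lower the volume. Thus $D_r$ decreases by at most a constant factor.

The hierarchy has $O(\log n)$ levels, so $D_r(F)\ge n^{-O(1)}D_r(A)$ throughout. By (1), $e_{r-1}(F)\ge n^{-O(1)}N\theta$. For large $N$, this verifies the hypothesis of Lemma 14 at each step.

At the end, at most $2r$ variables remain. Let $X$ be those in $A$ and $Y$ the others. We have contracted $O(\log n)$ blocks, each with a test to which (5) applies.

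**Step 3: adapting the tests to $B$ and $J$.** Let $B$ and $J$ be as in the theorem. Both belong to $\mathcal A$.

Consider one contracted block $S$, and hold all other tests fixed. Each $r\times r$ minor of the contracted matrix is a polynomial in $\mathcal H$, evaluated at the test on $S$. Summing the minors with their current signs gives a polynomial $p\in\mathcal H$ whose current value is the volume.

By (5), we can replace the test on $S$ by one split by $A,B,J$, losing at most a factor $d$ in volume. Do this for every contracted block. We obtain a test $\varphi$ on $(X\cup Y)^c$, split by $A,B,J$, such that
$$D_r(\varphi P)\ge n^{-O(1)}D_r(A),\qquad e_{r-1}(\varphi P)\ge2\theta.\tag{6}$$
The second inequality follows from (1) when $N$ is large.

**Step 4: inverting the contraction on $B\setminus J$.** The set $B\setminus J$ is disjoint from $X\cup Y$. Let $\psi$ be the factor of $\varphi$ on this set. View $\psi P$ as a matrix with row variables $B\cap J$ and column variables $B^c$. Then $\varphi P$ is a reduction of $\psi P$, so (6) also holds for $\psi P$.

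Let $P_B$ be a best rank-$r$ approximation of $P$ across $B$. Since $e_r(B)\le\theta$, for every $i<r$ we have
$$e_i(\psi P_B)\ge\tfrac12e_i(\psi P),\qquad e_i(P_B)\le2e_i(B).$$
Lemma 4 and the assumption $D_r(B)\le bD_r(A)$ now give
$$D_r(\psi P_B)\ge n^{-O(1)}D_r(P_B)>0.\tag{7}$$

Let $V$ be the column space of $P_B$, and take any unit vector $\xi_1\in V$. Extend it to a basis of unit vectors, each at distance one from the span of its predecessors. Let $\Xi$ be the matrix with these columns.

By Hahn–Banach, there are $r$ tests whose values on this basis form a triangular matrix with unit diagonal. Cauchy–Binet then gives $D_r(\Xi)\ge1/r!$.

Write $P_B=\Xi Z$. Then $D_r(P_B)=D_r(\Xi)D_r(Z)$ and $D_r(\psi P_B)=D_r(\psi\Xi)D_r(Z)$. By (7),
$$\|\psi\xi_1\|\ge\prod_i\|\psi\xi_i\|\ge D_r(\psi\Xi)\ge n^{-O(1)}.$$
So $\psi$ has an inverse on $\psi V$ of norm $n^{O(1)}$. Composing this inverse with a projection onto $\psi V$ gives a map
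$$L:\mathbb R^{\Sigma^{B\cap J}}\to\mathbb R^{\Sigma^B},\qquad\|L\|\le n^{O(1)},\qquad L\psi P_B=P_B .$$

**Step 5: uncrossing.** Let $P_J$ be a best rank-$K$ approximation of $P$ across $J$. The contraction $\psi$ acts outside $J$. The map $L$ takes variables inside $J$ to variables in $B$. Hence $L\psi P_J$ has rank at most $K$ across $J\cup B$. Finally,
$$\|P-L\psi P_J\|\le\|P-P_B\|+\|L\|\,\|P_B-P_J\|\le n^{O(1)}\max\{e_K(J),e_r(B)\}.\qquad∎$$

## Appendix C: Proofs of Section 4

**Proof of Lemma 10.** Draw $x^1,\dots,x^s$ independently from $\tilde P$, and form the matrix $M_{ij}=\tilde P(x^i_A,x^j_{A^c})$. The statistic
$$Z=|\det M|/\operatorname{per}M$$
lies in $[0,1]$. It vanishes if a row or column assignment is repeated. Given sets $\alpha,\beta$ of distinct row and column assignments occur with probability $s!\operatorname{per}\tilde P^A_{\alpha\beta}$. Therefore
$$\mathbb EZ=s!\,D_s(\tilde P^A).\tag{8}$$

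Put $\eta=\delta_0^{K+1}$. By Hoeffding's inequality and a union bound, $O(n/\eta^2)$ samples estimate these volumes to within $\eta$, for all $A$ and all $s\le K+1$. Adding $2\eta$ to the estimates gives numbers $\hat D_s\asymp\max\{D_s(\tilde P^A),\eta\}$. Set $\hat D_0=1$.

Write $\tilde e_i=e_i(\tilde P^A)$ for $i\le K$. By Lemma 4, $\hat D_{i+1}/\hat D_i\asymp\tilde e_i$ as long as $\tilde e_i\ge\delta_0$. At the first index with $\tilde e_i<\delta_0$, this ratio is $O(\delta_0)$. Since $|\tilde e_r-e_r(A)|\le\delta_0$, it follows that
$$\max\Big\{\delta_0,\ \min_{i\le r}\hat D_{i+1}/\hat D_i\Big\}\asymp\max\{\delta_0,e_r(A)\}.$$
A constant multiple of the left side satisfies (2). ∎

**Proof of Theorem 12.** Starting from $[n]$, split each set $Q$ with $|Q|\ge2$ into $Q\cap A$ and $Q\setminus A$, where $A\in\mathcal S$ is as in Definition 11. This gives a binary tree of depth $O(\log n)$.

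Let $\tau_t=C_1^{t+1}\delta$, for a large constant $C_1\ge2C_0$. We may assume $\tau_t\le1$ at all heights $t$, since otherwise the claimed bound is trivial.

*Definition of the approximation.* We define a tensor $T_Q$ on all $n$ variables for each node $Q$. At a leaf, set $T_Q=\tilde P$.

At a node of height $t$ with cut $A$, choose the least $r\ge1$ with $\hat e_r(A)\le\tau_t$. Then $r\le K$, and (2) gives
$$e_r(\tilde P^A)\le2\tau_t,\qquad e_{r-1}(\tilde P^A)\ge\tau_t/(2C_0).$$
Draw the interpolation map of Lemma 5 for $F=\tilde P^A$, independently of all other nodes, and set
$$T_Q=\mathcal I(T_{Q\cap A},T_{Q\setminus A}).$$
To make this draw, sample $r$ strings and accept them with probability $Z$. The calculation behind (8) shows that the accepted pair $(\alpha,\beta)$ has the required law. The acceptance probability is $\gtrsim\delta_0^K$.

*Error.* We claim that $\mathbb E\|T_Q-\tilde P\|\le\tau_{t+1}$ at height $t$. By induction, the errors of the two children have expected norm at most $\tau_t$. They are independent of each other and of $\mathcal I$. Expanding the bilinear map and applying Lemma 5 gives
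$$\mathbb E\|T_Q-\tilde P\|\lesssim\tau_t+2r\tau_t+\tau_t^2/\tau_t .$$
The implied constant does not depend on $C_1$, so the claim holds for large $C_1$. Hence $T=T_{[n]}$ satisfies $\mathbb E\|T-P\|\le n^{O(1)}\delta$.

*Size.* Fix the variables outside $Q$. The resulting restriction of $T_Q$ is a bilinear combination of $r$ restrictions of $T_{Q\cap A}$ and $r$ restrictions of $T_{Q\setminus A}$. In each of these, all variables outside the corresponding child are fixed. At a leaf, such a restriction is a table obtained from $q$ density queries.

Thus $T$ has a circuit of size $q(2K)^{O(\log n)}=qn^{O(1)}$. Every product in this circuit is between functions of disjoint sets of variables. Any marginal of $T$ can therefore be computed by summing the appropriate leaf tables.

*Sampler.* Let $T_i^+$ be the positive part of the marginal of $T$ on the first $i$ variables. Define $\hat P(a\mid w)$ to be proportional to $T_i^+(wa)$, or uniform if all these values vanish. Writing $P_i$ for the corresponding marginal of $P$, we have
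$$\|\hat P-P\|\le\sum_{i=1}^n\sum_{w\in\Sigma^{i-1}}P(w)\,\|\hat P(\cdot\mid w)-P(\cdot\mid w)\|\le2\sum_{i=1}^n\|T_i^+-P_i\|\le2n\|T-P\|.\qquad∎$$

## Appendix D: Proofs of Theorems 13 and 3

### D.1 Proof of Theorem 13

The labels satisfy $1\le r(B)\le K$, because $\hat e_K(B)\le\theta_{j,K}$ and $\theta_{j,0}<1\le\hat e_0(B)$. We prove the following statement by induction on $j$.

> **Invariant.** Each block $I\in\mathcal P_{jg}$ has a representative $A_I\in\mathcal F_j$ with $A_I\supseteq I$. For every block $J$ at level $jg$ or above, the set
> $$J^{(j)}=\bigcup\{A_I:I\in\mathcal P_{jg},\ I\subseteq J\}$$
> satisfies $e_K(J^{(j)})\le\delta_j$.

For $j=0$, take $A_I=I$ and use Lemma 7. Now assume the invariant for $j$, and abbreviate $\theta_{j,r}$ to $\theta_r$.

**Choosing the representatives.** Every set $J^{(j)}$ passes the test in the growing step. After its $g$ repetitions, $\mathcal C$ therefore contains $I^{(j)}$ for every $I\in\mathcal P_{(j+1)g}$.

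Fix such a block $I$, and put $A=I^{(j)}$ and $r=r(A)$. By minimality of $r$, we have $\hat e_{r-1}(A)>\Lambda\theta_r$. So (2) gives
$$e_{r-1}(A)>N^{K+3}\theta_r>\delta_0 .$$
Apply Theorem 9 with $\theta=N^{K+2}\theta_r$ to obtain a pair $(X,Y)$. Let $\mathcal C_I$ be the class determined by this pair and by the label of $A$. This class contains $A$.

Every $B\in\mathcal C_I$ satisfies $e_r(B)\le\theta_r$ and
$$D_r(B)\lesssim\prod_{i<r}\hat e_i(B)\le2\prod_{i<r}\hat e_i(A)\lesssim D_r(A).$$
The overall constant in this inequality depends only on $k$, and we take it as $b$. Theorem 9 now shows that, for every $B\in\mathcal C_I$ and every $W\supseteq X$,
$$e_K(W)\le N^{K+2}\theta_r\quad\Longrightarrow\quad e_K(W\cup B)\le N\max\{e_K(W),\theta_r\}.\tag{9}$$
Define $A_I$ to be the union of $\mathcal C_I$.

**The class is accepted.** Each member of $\mathcal C_I$ contains $X$. By (9), a union of at most $K+1$ members has $e_K\le N^K\theta_r$. By Theorem 8, every prefix union has
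$$e_K\le N^{K+1}\theta_r\le\delta_{j+1}.$$
Thus the class passes all its tests, and $A_I\in\mathcal F_{j+1}$.

**The invariant is preserved.** Let $J$ be a block at level $(j+1)g$ or above. Then $J^{(j+1)}$ is the union of the sets $J^{(j)}\cup B$, over all $I\subseteq J$ in $\mathcal P_{(j+1)g}$ and all $B\in\mathcal C_I$.

Choose at most $K+1$ such sets $B$. Add them to $J^{(j)}$ in increasing order of their thresholds $\theta_r$. The set $J^{(j)}$ contains every relevant $X$, and $e_K(J^{(j)})\le\delta_j\le\theta_K$.

Just before a set with threshold $\theta_r$ is added, the current error is at most $N^K\theta_r$, so (9) applies. The final error is at most $N^{K+1}\theta_1$. Theorem 8 gives
$$e_K(J^{(j+1)})\le N^{K+2}\theta_1=N^{K+3}\Lambda^{K-1}\delta_j\le\delta_{j+1}.$$
This completes the induction. In particular, $[n]$ is stored.

**The output is splitting.** Every stored set has $e_K\le N\delta_{h/g}$. Every stored set other than a singleton is a union of at most five sets stored earlier.

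Given $Q$ with $|Q|\ge2$, consider the first stored set that contains more than half of $Q$. It is not a singleton. One of its constituents contains at least a tenth of $Q$. That constituent was stored earlier, so it contains at most half of $Q$.

**Running time.** There are $O(\log(1/\delta_0))$ labels, so $|\mathcal F_j|\le n^{O(1)}\log(1/\delta_0)$. Put $t=5^g\le5\sqrt{\log n}$. Each repetition of the growing step examines at most
$$|\mathcal F_j|^t\le n^{O(t)}\,t!/\delta_0=\delta_0^{-O(1)}$$
sets. The remaining work is polynomial in this number, in $n$ and in $1/\delta_0$. ∎

### D.2 Proof of Theorem 3

**Part (a).** With probability at least $0.99$, the estimates satisfy (2). On this event, Theorems 13 and 12 give
$$\mathbb E\|\hat P-P\|\le n^{O(1)}\delta_{h/g}=n^{O(\log n/\log\log n)}\delta_0 .$$
The exponent does not depend on $c$. Choose $c$ so that the right side is at most $\varepsilon/100$. Stop the construction after $100$ times the bound on its expected running time. By Markov's inequality, the total failure probability is at most $0.03$.

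**Part (b).** We simulate density access. When a prefix $w$ is first needed, make $M$ conditional queries at $w$ and save the empirical next-symbol distribution $\tilde p(\cdot\mid w)$. These tables define a single random distribution
$$\tilde P(x)=\prod_i\tilde p(x_i\mid x_{<i}).$$
Stop evaluating a product as soon as it reaches zero. Then only prefixes of positive probability under $P$ are queried. Each sample or density value of $\tilde P$ costs at most $nM$ conditional queries.

The table at a prefix is independent of the tables at its ancestors. Hence
$$\mathbb E\|\tilde P-P\|\le\sum_{i=1}^n\mathbb E\sum_{w\in\Sigma^{i-1}}\tilde P(w)\,\|\tilde p(\cdot\mid w)-P(\cdot\mid w)\|\le n\sqrt{q/M}.$$
With $M=\lceil10^4n^2q/\delta_0^2\rceil$, we have $\|\tilde P-P\|\le\delta_0$ with probability at least $0.99$. Generating the tables on demand has the same law as generating them in advance, so part (a) applies. ∎
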